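# A short stability proof for an event-triggered observer of linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the practical stability theorem of Petri, Postoyan, Astolfi, Nešić and Heemels for event-triggered Luenberger observers of detectable linear plants with known input. Their parameter conditions, convergence rate and ultimate bound are all retained. One identity between the design constants, multiplied by the damping term of the sensor's filter, yields a dissipation inequality for the sensor alone. Adding the observer's Lyapunov inequality cancels the sampling error, and the theorem reduces to the monotonicity of one scalar signal. No case distinction, comparison lemma or recursion of estimates between transmissions is needed. An integrator example shows that the ultimate bound can be attained.

## I. Introduction

An observer that receives its measurements over a network has to work with outdated data between transmissions. Event-triggered schemes limit the resulting error by sending a new sample whenever this error reaches a threshold. The threshold may be a static function of the state, as in [3], or it may be generated by a filter, see, e.g., [4], [5]. For estimation, Petri et al. [1] proposed a rule of the second kind, in which the sensor runs one scalar filter and no copy of the observer. Their main result, [1, Theorem 1], gives parameter ranges that guarantee a prescribed ultimate bound and any convergence rate up to the one certified without the network. They later treated nonlinear plants with several sensors in [2].

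The Lyapunov computations in [1] and [2, Section 5.3.1] start in the same way. A weighted sum of the observer's Lyapunov function and the filter state is differentiated, and the sampling error is replaced by its threshold. In [1], this produces the minimum of two decay rates, which is compared with the prescribed rate case by case. The resulting differential inequality is solved on each interval between transmissions, and the estimates are chained together.

In this paper, we prove the same theorem without these steps. The filter's damping term is also the variable part of the threshold. It therefore has two immediate lower bounds, one in terms of the sampling error and one in terms of the filter state. The design conditions supply the weights with which these two bounds add up to the inequality we need, so no decay rate has to be computed.

Several ingredients come from earlier work. The theorem and its Lyapunov function are from [1], and the multiplier called $k$ below occurs in both [1] and [2, Theorem 1]. Cancelling the sampling error against a filter is the idea of Girard [4], see also [5]. There the error enters the filter with a negative sign by design, whereas in [1] it enters with a positive sign. Adding dissipation inequalities goes back to Willems [6], and triggering mechanisms are analyzed as separate blocks in, e.g., [7]. The exponential weight is the classical integrating factor. Our contribution is the shorter derivation, not a new stability guarantee.

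Section II fixes the notation, and Sections III and IV recall the setting of [1]. The proof is in Section V, followed by two complements that it does not rely on. Section VI presents the example and Section VII concludes.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\lambda_{\min}$, $\lambda_{\max}$ for the extreme eigenvalues of a symmetric matrix.

Hybrid systems are understood as in [1], [8]. A *solution pair* $(q,u)$ is defined on a hybrid time domain $\operatorname{dom}q$. This means that, for each $(t,j)\in\operatorname{dom}q$, the part of the domain up to $(t,j)$ is a finite union $\bigcup_{i=0}^{j}[t_i,t_{i+1}]\times\{i\}$ with $0=t_0\le\dots\le t_{j+1}=t$. On each of these intervals, $u$ is measurable and essentially bounded and $q$ is absolutely continuous. Almost everywhere on them, $(q,u)$ lies in the flow set $\mathcal C$ and satisfies the flow equation. At each jump, $(q,u)$ lies in the jump set $\mathcal D$ and $q$ is updated by the jump equation. The phrase "during flows" always means almost everywhere on these intervals.

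## III. Problem statement

The plant and the observer are

$$
\dot x=Ax+Bu,\quad y=Cx,\qquad \dot{\hat x}=A\hat x+Bu+L(\bar y-C\hat x), \tag{1}
$$

where $u$ is known to the observer and $\bar y$ is the last transmitted value of $y$. The pair $(A,C)$ is detectable, and $L$ makes $A-LC$ Hurwitz. Let $\xi:=x-\hat x$ be the estimation error and $e:=\bar y-y$ the sampling error, so that $\dot\xi=(A-LC)\xi-Le$.

Take symmetric positive definite $P$ and $Q$ with $(A-LC)^\top P+P(A-LC)=-Q$, and any $c\in(0,1)$. With $\lambda:=\lambda_{\min}(Q)$, define

$$
V(\xi):=\xi^\top P\xi,\qquad \alpha:=\frac{(1-c)\lambda}{\lambda_{\max}(P)},\qquad \gamma:=\frac{\|PL\|^2}{c\lambda}.
$$

As in [1], $\gamma>0$, that is, $L\neq0$. Young's inequality gives $2|\xi^\top PLe|\le c\lambda|\xi|^2+\gamma|e|^2$, and hence

$$
\dot V=-\xi^\top Q\xi-2\xi^\top PLe\le-\alpha V+\gamma|e|^2. \tag{2}
$$

The problem is to bound $V$ when transmissions follow the rule of the next section.

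## IV. Triggering rule and hybrid model

The sensor runs a scalar filter with state $\eta$. With $q:=(x,\xi,e,\eta)$, the model of [1] is

$$
\begin{aligned}
&\left.\begin{aligned}
\dot x&=Ax+Bu, & \dot\xi&=(A-LC)\xi-Le,\\
\dot e&=-CAx-CBu, & \dot\eta&=-c_1\eta+c_2|e|^2
\end{aligned}\right\} &&\text{on }\mathcal C,\\
&\;q^+=(x,\ \xi,\ 0,\ c_3\eta) &&\text{on }\mathcal D,
\end{aligned} \tag{3}
$$

where

$$
\begin{aligned}
\mathcal C&:=\{(q,u):\ \gamma|e|^2\le\sigma c_1\eta+\varepsilon,\ \eta\ge0\},\\
\mathcal D&:=\{(q,u):\ \gamma|e|^2\ge\sigma c_1\eta+\varepsilon,\ \eta\ge0\}.
\end{aligned} \tag{4}
$$

Each jump is a transmission. The design parameters are $c_1,\varepsilon>0$, $c_2,\sigma\ge0$ and $c_3\in[0,1]$. Note that $c_1$ enters the model only through the damping term $c_1\eta$.

## V. Main result

### A. Stability

The following statement is [1, Theorem 1].

**Theorem 1.** *Let $\bar\alpha\in(0,\alpha]$ and $\nu>0$, and suppose that the parameters of (3)–(4) satisfy:*

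*(i) $c_2\in[0,c_2^*]$ and $\sigma\in[0,\sigma^*]$, where $c_2^*\ge0$, $\sigma^*>0$ and $\sigma^*c_2^*<\gamma$;*

*(ii) $c_1\ge c_1^*>\bar\alpha\,(1-\sigma^*c_2^*/\gamma)^{-1}$;*

*(iii) $c_3\in[0,1]$;*

*(iv) $\varepsilon\in(0,\varepsilon^*]$, where*

$$
\varepsilon^*:=\frac{\nu\bar\alpha\gamma}{\gamma+c_2^*d},\qquad d:=\sigma^*\Big(1-\frac{\sigma^*c_2^*}{\gamma}-\frac{\bar\alpha}{c_1^*}\Big)^{-1}.
$$

*Then every solution pair $(q,u)$ satisfies, for all $(t,j)\in\operatorname{dom}q$,*

$$
V(\xi(t,j))+d\eta(t,j)\le\exp(-\bar\alpha t)\big(V(\xi(0,0))+d\eta(0,0)\big)+\nu. \tag{5}
$$

□

**Proof:** By (i) and (ii), $d>0$. With $k:=1+c_2^*d/\gamma$, the definitions in (iv) read

$$
d=k\sigma^*+\bar\alpha d/c_1^*,\qquad k\varepsilon^*=\bar\alpha\nu. \tag{6}
$$

On $\mathcal C$ we have $\sigma^*c_1\eta\ge\gamma|e|^2-\varepsilon^*$ and $c_1\eta/c_1^*\ge\eta$. Multiplying the first identity in (6) by $c_1\eta$ therefore gives

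$$
dc_1\eta\ \ge\ k(\gamma|e|^2-\varepsilon^*)+\bar\alpha d\eta\ =\ (\gamma+c_2^*d)|e|^2+\bar\alpha(d\eta-\nu). \tag{7}
$$

Since $\dot\eta\le-c_1\eta+c_2^*|e|^2$, it follows that, during flows,

$$
d\,\dot\eta\le-\bar\alpha(d\eta-\nu)-\gamma|e|^2. \tag{8}
$$

Add (2) and (8). The terms in $e$ cancel and $\alpha V\ge\bar\alpha V$, so $W:=\exp(\bar\alpha t)(V+d\eta-\nu)$ satisfies $\dot W\le0$ during flows. A jump leaves $t$ and $V$ unchanged and replaces $\eta\ge0$ by $c_3\eta\le\eta$. Thus $W$ never increases, and $W(t,j)\le W(0,0)\le V(\xi(0,0))+d\eta(0,0)$, which is (5). ■

Inequality (8) involves the sensor only. Although $|e|^2$ drives the filter upwards, the triggering rule keeps the damping so large that $d\eta$ satisfies an inequality with $-\gamma|e|^2$ on its right-hand side. This is why the cancellation of [4] is available here.

The table lists the steps of the proof in [1] that are no longer needed. Its left column uses the equation numbers of [1].

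| Step in [1] | Replacement here |
|---|---|
| Substitute the threshold, regroup, and take the minimum of $\alpha$ and $c_1(1-\sigma/d-\sigma c_2/\gamma)$: (19)–(20) | Multiply one identity by $c_1\eta$ |
| Split into two cases, check the sign of the second rate, and bound it over the parameter ranges: (21)–(23) | None, as this rate never appears |
| Bound the constant term separately: (24) | Already contained in (7) |
| Apply the comparison lemma on each flow interval, evaluate the integral, and chain the estimates: (26)–(31) | $W$ is nonincreasing |

**Remark 1.** Inequality (8) also explains the formulas in (iv). Give $c_1,c_2,\sigma,\varepsilon$ their starred values and ask that (8) be an equality on the triggering surface $\gamma|e|^2=\sigma c_1\eta+\varepsilon$. There, its left side minus its right side equals

$$
(k\sigma^*+\bar\alpha d/c_1^*-d)\,c_1^*\eta+(k\varepsilon^*-\bar\alpha\nu).
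$$

This vanishes for all $\eta\ge0$ exactly when (6) holds. □

### B. Several sensors

Since (8) does not refer to the observer, several sensors are handled by adding one copy of it for each.

**Corollary 1.** *Let $v,\eta_1,\dots,\eta_N$ be nonnegative signals on a hybrid time domain, absolutely continuous on flow intervals and nonincreasing at jumps. Suppose that, during flows,*

$$
\dot v\le-\alpha v+\sum_{i=1}^N w_i+\theta,\qquad \dot\eta_i=-c_{1,i}\eta_i+c_{2,i}w_i,\qquad 0\le w_i\le\sigma_ic_{1,i}\eta_i+\varepsilon_i,
$$

*for some signals $w_i$ and constants $\alpha>0$, $\theta\ge0$. Let the parameters of sensor $i$ satisfy (i), (ii) and (iv) with $\gamma=1$, a common $\bar\alpha\in(0,\alpha]$ and some $\nu_i>0$, and let $d_i$ be the corresponding weight. Then $U:=v+\sum_i d_i\eta_i$ satisfies, on the whole domain,*

$$
U(t,j)\le\exp(-\bar\alpha t)\,U(0,0)+\bar\nu,\qquad \bar\nu:=\sum_i\nu_i+\theta/\bar\alpha.
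$$

□

**Proof:** The derivation of (8), with $w_i$ in place of $|e|^2$, gives $d_i\dot\eta_i\le-\bar\alpha(d_i\eta_i-\nu_i)-w_i$. Adding these inequalities to the one for $v$ yields $\dot U\le-\bar\alpha(U-\bar\nu)$. Hence $\exp(\bar\alpha t)(U-\bar\nu)$ increases neither during flows nor at jumps. ■

This also proves the estimate of [2, Theorem 2], which concerns nonlinear observers having an input-to-state stability Lyapunov function with linear decay rate. Take $v$ to be that function, $w_i$ the gain term of the $i$-th sampling error, and $\theta$ the essential supremum of the disturbance term on $[0,t]$. For a target bound $\mu$, the threshold condition of [2] is $(\max_i k_i)\sum_i\varepsilon_i^*\le\bar\alpha\mu$, where $k_i:=1+c_{2,i}^*d_i$. The choice $\nu_i:=k_i\varepsilon_i^*/\bar\alpha$ then gives $\sum_i\nu_i\le\mu$.

### C. Properties of the inter-event times

For completeness, we also prove the companion result [1, Theorem 2]. The argument is the standard speed bound, for which we claim no novelty. Applied to $e$ rather than $|e|^2$, it gives twice the dwell time stated in [1].

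**Theorem 2.** *Let $(q,u)$ be a solution pair to (3)–(4) with $|CAx+CBu|\le M$ during flows, for some $M>0$, and let $\tau:=M^{-1}\sqrt{\varepsilon/\gamma}$. Then $j-i\le(t-s)/\tau+1$ for all $(s,i),(t,j)\in\operatorname{dom}q$ with $s+i\le t+j$.* □

**Proof:** We have $e=0$ after a jump, $|e|\ge\sqrt{\varepsilon/\gamma}$ on $\mathcal D$, and $|\dot e|\le M$ during flows. Consecutive jumps are therefore at least $\tau$ apart. The $j-i$ jumps between $(s,i)$ and $(t,j)$ occur in $[s,t]$, so $(j-i-1)\tau\le t-s$. ■

## VI. Case study

We show that the bound $\nu$ cannot be lowered in general. Consider the integrator $A=0$, $B=C=1$, with $L=P=1$, $Q=2$ and $c=1/2$, so that $\alpha=\gamma=1$. Take $\bar\alpha=1$, any $\nu>0$, and any starred constants allowed by (i) and (ii). Let $c_1,c_2,\sigma$ equal their starred values.

For $\varepsilon>0$ and $u=0$, the point

$$
x=0,\qquad e=-\xi=\sqrt{\frac{\varepsilon}{1-\sigma c_2}},\qquad \eta=\frac{c_2}{c_1}e^2
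$$

belongs to $\mathcal C$ and is an equilibrium of the flow. It thus defines a constant solution for all $t\ge0$. By (6), $1+c_2d/c_1=k(1-\sigma c_2)$, so along this solution

$$
V+d\eta=\Big(1+\frac{c_2d}{c_1}\Big)e^2=k\varepsilon=\nu\,\frac{\varepsilon}{\varepsilon^*}.
$$

For $\varepsilon=\varepsilon^*$, the ultimate bound in (5) is attained. For any $\varepsilon>\varepsilon^*$, estimate (5) fails for large $t$.

## VII. Conclusions

We have proved the stability theorem of [1], under its original conditions and with its original constants, by adding one inequality for the sensor to one for the observer. The sensor inequality follows from a single multiplication and accounts for the formulas for $d$ and $\varepsilon^*$. Because it is independent of the plant, it also yields the exponential estimate of [2] for several sensors, when the observer's Lyapunov inequality has a linear decay rate.
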